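# Privacy and Communication Costs Compound: The Minimax Dynamic Regret of Differentially Private Online Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax dynamic regret of differentially private online federated learning, jointly in the privacy budget, the communication budget and the rate of drift. Suppose that $n$ learners train a $d$-dimensional model, communicate once every $\tau$ steps on average, and compete with comparators of root-mean-square speed $v$. Let $s=\sqrt d/(n\epsilon)$. For smooth, strongly convex losses with a fixed condition number and arbitrary non-iid streams, the optimal regret per step is, up to logarithmic factors,
$$\min\big\{1,\ v^{2/3}+vs+(v\tau)^2+(vs)^{4/7}(v\tau)^{2/7}\big\}.$$
The last term can exceed the other three by a polynomial factor. A privacy budget and a communication budget that each cost nothing alone can together raise the regret over $T$ steps from $T^{1/3}$ to $T^{11/21}$. The rate is attained by combining correlated noise with random communication times. It also holds for an untrusted server, with $\sqrt n$ in place of $n$.

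## I. INTRODUCTION

We study online federated learning (OFL) [1], [3], in which several learners serve a common model to arriving clients and a server improves that model from the clients' data. The data may differ arbitrarily between learners and over time, so the model has to follow a moving target.

Two constraints limit how well it can do so. First, the published models must be differentially private (DP), even if later data are chosen in response to earlier models [5], [6]. Temporally correlated noise is the standard way to meet this requirement accurately [4], [5]. Second, the learners can contact the server only occasionally.

Zhang, Zhu and Johansson [1] brought these constraints together. They gave a correlated-noise algorithm that communicates every $\tau$ steps and bounded its dynamic regret. With Fay, they then treated an untrusted server [2]. These upper bounds leave open the best regret attainable under given budgets. They also leave open how much communication can be saved without losing accuracy.

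Related work suggests that the two constraints are compatible. When communication times are taken as given, infrequent communication is costly [7], but randomization reduces the cost of changing the model rarely [8], [9]. Changing the model rarely is, in turn, a leading technique for obtaining privacy [9], [10]. One might therefore expect to pay only the larger of the two separate costs. We show that this expectation is false.

**Contribution.** We prove upper and lower bounds that match, up to logarithmic factors, for every dimension and number of learners (Theorem IV.7). Let $A=vs$ be the cost of privacy alone and $B=(v\tau)^2$ the cost of limited communication alone. The cost of imposing both is
$$A+B+A^{4/7}B^{1/7}.$$
The lower bound shows that the two constraints multiply in their effect on what an algorithm can gain from short-lived patterns in the data. The matching algorithm computes one gradient per client and draws its communication times independently of the data. We also determine the minimax rate for the periodic schedule of [1], [2]. It is $A+B^{1/3}$, which can be polynomially worse (Corollary IV.8).

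**Notation.** We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm. The law $\mathcal N(0,V^2)^d$ has $d$ independent centered Gaussian coordinates of variance $V^2$. The letters $c$ and $C$ denote positive universal constants.

## II. PROBLEM FORMULATION

**Online federated learning:** At step $t\in[T]$, learner $i\in[n]$ serves the global model $x^t\in\mathbb R^d$ to a new client. It then receives the client's data, which define a loss $f_i^t:\mathbb R^d\to\mathbb R$. The model $x^t$ may depend only on data from earlier steps. We set $f^t=\frac1n\sum_i f_i^t$.

The horizon is divided into consecutive *rounds*. The model is constant within a round, and messages are exchanged only between rounds. The budget is $R$ rounds, and $\tau=T/R$. A schedule is *periodic* if every round has length $\tau$.

The dynamic regret against a comparator $u=(u^1,\dots,u^T)$ is
$$\operatorname{Regret}(u)=\sum_{t=1}^T\big(f^t(x^t)-f^t(u^t)\big).$$
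We measure drift by the squared path length [13]. With $u^0=0$, let
$$\mathcal U(v)=\Big\{u:\ \sum_{t=1}^T\|u^t-u^{t-1}\|^2\le Tv^2\Big\}.$$
The dynamic regret of [1] takes $u^t$ to minimize the loss of the current round. That comparator changes with the schedule, whereas $\mathcal U(v)$ holds all schedules to the same standard.

**Privacy threat model:** We consider two choices for the adversary's view $\Pi$.

* *Trusted server*, as in [1]. The view is $\Pi=(x^1,\dots,x^T)$. The computation is otherwise unrestricted, and the data may trigger the end of a round.
* *Untrusted server*, as in [2]. The view is the whole transcript. The server starts each round with a broadcast that includes the model and the length of the round. When the round ends, each learner sends a message computed from its own data, its own independent random coins and the transcript so far.

**Definition II.1** ([5], [6]). An adversary chooses each client's data as a function of its view so far. For one client of its choice, it supplies two candidates. Let $\Pi_0$ and $\Pi_1$ be its views when the first or the second candidate is used. An algorithm is $(\epsilon,\delta)$-DP if
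$$\Pr[\Pi_0\in O]\le e^\epsilon\Pr[\Pi_1\in O]+\delta$$
for every adversary and every measurable set $O$.

An algorithm is *admissible* if it is $(\epsilon,\delta)$-DP and uses at most $R$ rounds in expectation on every stream. Our object is
$$\mathcal R^\star=\inf_{\text{admissible}}\ \sup_{\text{streams}}\ \sup_{u\in\mathcal U(v)}\frac{\mathbb E\operatorname{Regret}(u)}{T}.$$
The streams in this definition satisfy the assumptions of Section IV and are fixed before the algorithm draws its coins. Privacy must hold for adaptively chosen data as well.

Both threat models are summarized by one parameter,
$$s=\frac{\sqrt d}{\nu\epsilon},\qquad \nu=\begin{cases}n&\text{trusted server},\\ \sqrt n&\text{untrusted server}.\end{cases}$$
Roughly, $s$ is the number of steps needed before a mean gradient of unit size stands out from the privacy noise.

## III. ALGORITHM

### A. Proposed algorithm

Fix integers $a\ge1$ and $J\ge0$, and divide time into *epochs* of $m=2^Ja$ steps. For $0\le j\le J$, divide each epoch into consecutive intervals of length $2^ja$, called the intervals of *level* $j$. A *pair* $(I,I')$ of level $j<J$ consists of the first and second halves of an interval of level $j+1$.

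Epoch $r$ has an *anchor* $y^r$, at which all of its gradients are evaluated. For steps $t$ and intervals $I$ in that epoch, put
$$g^t=\nabla f^t(y^r),\qquad \Delta(I)=\sum_{t\in I}g^t.$$
Let $\Delta^r$ be the sum over the whole epoch. The algorithm uses the constants
$$p_j=\frac{2^{j+1-J}}{J},\qquad w_j=2-\frac{j+1}{J}\qquad(0\le j<J),$$
together with $h_k=4^{-k}\binom{2k}{k}$ and $\Gamma=1+\ln T$.

> **Algorithm 1.** Input: $a$, $J$, step size $\eta$, noise level $V$. Set $y^1=0$.
>
> For epochs $r=1,2,\dots$, until step $T$:
>
> 1. If $J\ge1$, the server draws $j$ uniformly from $\{0,\dots,J-1\}$, then draws a uniform pair $(I,I')$ of level $j$ and announces it. If $J=0$, set $I'=\emptyset$ and skip step 3.
> 2. The learners serve $y^r$ at all steps outside $I'$. For every client, including those in $I'$, they compute one gradient at $y^r$.
> 3. When $I$ ends, the server obtains $\Delta(I)+\omega^r$, where $\omega^r\sim\mathcal N(0,V^2)^d$. During $I'$ the learners serve
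> $$y^r-\frac{\eta w_j}{p_j}\big(\Delta(I)+\omega^r\big).$$
> 4. When the epoch ends, the server obtains $H^r=\sum_{q\le r}h_{r-q}\Delta^q+\xi^r$, where $\xi^r\sim\mathcal N(0,\Gamma V^2)^d$. It broadcasts
> $$y^{r+1}=-\eta\sum_{q\le r}h_{r-q}H^q.$$

All noise vectors are independent. A trusted server adds them itself. With an untrusted server, each learner forms the two sums from its own gradients and adds noise of $n$ times the stated variance, and the server averages the messages. An epoch uses at most three rounds, and only one if $J=0$.

We call step 3 a *probe*. A given pair of level $j$ is probed with probability $p_j$. The idea of predicting an interval from its dyadic sibling at a random scale comes from work on selective prediction by Drucker [14] and by Qiao and Valiant [15]. Here it recovers, in expectation, the loss caused by keeping the anchor fixed for a whole epoch.

### B. Matrix factorization

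Step 4 uses the square-root factorization of the prefix-sum matrix [16]. Since $\sum_kh_kz^k=(1-z)^{-1/2}$, the convolution of $(h_k)$ with itself is the all-ones sequence. Hence
$$y^r=\bar y^r-\eta N^r,\qquad \bar y^r:=-\eta\sum_{q<r}\Delta^q,\qquad N^r:=\sum_{q<r}h_{r-1-q}\,\xi^q. \tag{1}$$
For $k\ge1$ we have $(h_k/h_{k-1})^2=(1-\frac1{2k})^2\le\frac{k}{k+1}$. Thus $h_k^2\le1/(k+1)$, and
$$\sum_{k<T}h_k^2\le\Gamma,\qquad \mathbb EN^r=0,\qquad \mathbb E\|N^r\|^2\le\Gamma^2dV^2. \tag{2}$$
The probe noise never enters the anchors.

## IV. ANALYSIS

We work with the following class of losses.

**Assumption IV.1.** Each $f^t$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

**Assumption IV.2.** Every possible client loss satisfies $\|\nabla f_i^t(x)-\mu x\|\le B_g$ for all $x$.

A strongly convex function cannot have a bounded gradient on all of $\mathbb R^d$, so Assumption IV.2 bounds only the data-dependent part. Regularized logistic regression and mean estimation with bounded data satisfy both assumptions.

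Replacing each loss $f(x)$ by $\mu B_g^{-2}f(B_gx/\mu)$, we take
$$\mu=B_g=1,\qquad L=\kappa\ge1.$$
Speeds are then measured in units of $B_g/\mu$ and regret in units of $B_g^2/\mu$. All proofs are in the Appendix.

### A. Utility

Fix an epoch, and let $Q_j$ be the sum of $\|\Delta(I)\|^2$ over its intervals of level $j$. The usual analysis of gradient descent charges the epoch $\frac\eta2Q_J$, which can be of order $\eta m^2$. A single probe cancels this charge. Terms containing $1/J$ are read as zero when $J=0$.

**Lemma IV.3.** Under Assumption IV.1, suppose that
$$\kappa\eta m(J+1)^2\le\tfrac1{32}. \tag{3}$$
Then, conditionally on $y^r$, the sum over the steps of epoch $r$ satisfies
$$\mathbb E\sum_t\big(f^t(x^t)-f^t(y^r)\big)\le-\frac\eta2Q_J+\eta Q_0-\frac{\eta}{4J}\sum_{j<J}Q_j+\kappa\eta^2J\frac{m^2}{a}dV^2.$$

The negative terms at levels $j<J$ pay for the comparator's motion within the epoch. We handle the correlated noise through the virtual iterate $\bar y^r$, following [1], [17].

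**Lemma IV.4.** Under Assumptions IV.1–IV.2 and condition (3), let $u$ be any comparator and put $S=\sum_{t=2}^T\|u^t-u^{t-1}\|^2$. Algorithm 1 satisfies
$$\mathbb E\operatorname{Regret}(u)\le\frac{\|u^1\|^2}{2\eta}+\frac{4S}{\eta^2}+(T+m)\Big[16\eta a+\kappa\eta^2dV^2\Big(3\Gamma^2+\frac{Jm}{a}\Big)\Big].$$

The bracket shows the conflict between the two constraints. A small $a$ reduces the error $16\eta a$ from stale information. However, a short interval is probed with low probability, so its noisy gradient must be scaled up, and this produces the factor $m/a$.

### B. Privacy

**Theorem IV.5.** Under Assumption IV.2, Algorithm 1 is $(\epsilon,\delta)$-DP in either threat model when
$$V^2=\frac{16\,(\ln(1/\delta)+\epsilon)}{\nu^2\epsilon^2}.$$

The next lemma shows that every private algorithm faces the same conflict.

**Lemma IV.6.** Let $0<\epsilon\le1$, $\delta\le\epsilon^2/(d\tau)$, $R\le T$ and $v\ge1/T$. Let $a$ be an integer with $1\le a\le1/(3v)$. In either threat model, for every admissible algorithm there are a stream of quadratic losses with $\kappa=1$ and a comparator $u\in\mathcal U(v)$ such that
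$$\frac{\mathbb E\operatorname{Regret}(u)}T\ge\frac{(av)^{2/3}}{136}-25\min\Big\{1,\frac{a^2}{s^2}\Big\}\min\Big\{1,\frac a\tau\Big\}. \tag{4}$$
The second term may be dropped if the model changes only after steps that are multiples of $a$.

The hard stream draws a new mean for each block of $a$ steps. In hindsight, a slowly moving comparator gains about $(av)^{2/3}$ per step from these fluctuations. The algorithm can gain only by learning a block's mean and acting before the block ends. Communication lets it act in a fraction $a/\tau$ of the blocks, and privacy limits its gain in those blocks to a fraction $a^2/s^2$. We prove the latter limit by the fingerprinting method [18], [19]. We need it in a form that holds on rare events, because the algorithm may choose the blocks in which it acts.

### C. Utility-privacy-communication

**Theorem IV.7.** Let $d,n\ge1$, $3\le R\le T$, $1/T\le v\le1/3$, $0<\epsilon\le1$ and $0<\delta\le\epsilon^2/(d\tau)$. Define
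$$\Phi=v^{2/3}+vs+(v\tau)^2+(vs)^{4/7}(v\tau)^{2/7}.$$
Under Assumptions IV.1–IV.2, in either threat model,
$$c\,\min\{1,\Phi\}\ \le\ \mathcal R^\star\ \le\ C\Lambda\,\min\{1,\Phi\},$$
where $\Lambda=\kappa^2\ln^4(2\tau)+(1+\ln(1/\delta))\ln^2T$. When $\Phi<1$, the upper bound is attained by Algorithm 1, using at most $R$ rounds on every run.

The four terms are the costs of drift, privacy, communication, and the interaction of the last two. We note three consequences.

* With $A=vs<1$ and $B=(v\tau)^2<1$, the interaction term $A^{4/7}B^{1/7}$ exceeds both separate costs exactly when $A^3<B<A^{2/3}$. If $A=B$, it equals $A^{5/7}$.
* Algorithm 1 takes no local gradient steps, while the lower bound allows any local computation. Local updates therefore cannot improve the rate beyond the factor $C\Lambda/c$. With a trusted server, the same holds for event-triggered communication.
* Distrusting the server multiplies the privacy term by $\sqrt n$ and the interaction term by $n^{2/7}$.

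**Corollary IV.8 (Periodic schedules).** In the setting of Theorem IV.7, let $\tau$ be an integer and put $\Psi=(v\tau)^{2/3}+vs$. The minimax regret per step over admissible algorithms with a periodic schedule lies between $c\min\{1,\Psi\}$ and $C\Lambda\min\{1,\Psi\}$.

**Remark IV.9.** We compare these results with the closest earlier work.

The dynamic regret bound of [1] is $\mathcal O\big(\tau R^{2/3}(\log(1/\delta)+\epsilon)/\epsilon^2+\tau C_R\big)$. Here $C_R$ sums the squared distances from the per-round solutions to a fixed solution. If the solution travels a unit distance along a line at constant speed, then $C_R$ is of order $R$ and the bound is linear in $T$. The rate $\Phi$ vanishes with the speed.

On the other hand, [1] and [2] allow nonconvex losses with nonunique minimizers, which Theorem IV.7 does not cover. Lemma IV.4 does extend to some nonconvex losses. Suppose that $\|u^t\|\le1$ and that the strong convexity inequality holds only toward $u^t$. Then (5) below, and hence the lemma, holds with $\kappa^2$ in place of $\kappa$ throughout. When $u^t$ is the unique minimizer of $f^t$, this condition is quasi-strong convexity.

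The term $v^{2/3}$ is the known non-private rate with constant communication [20], [21]. The bounds in [7]–[10] concern static regret. Private dynamic regret for experts is studied in [11], and dynamic regret with a cost per switch in [12]. We are not aware of a published bound, upper or lower, with the interaction term of Theorem IV.7.

## V. EXAMPLES

We evaluate the rates in two situations, with $\kappa$ fixed and logarithmic factors suppressed.

*1) Impact of $\tau$:* Communicating at every step gives the rate $v^{2/3}+vs$. Comparing the other two terms of $\Phi$ with this rate shows that they are of no larger order exactly when $\tau$ is at most of order
$$\tau^\star=\begin{cases}v^{-2/3},& s\le1,\\ v^{-2/3}s^{-2},&1\le s\le v^{-1/3},\\ v^{1/2}s^{3/2},&v^{-1/3}\le s\le 1/v.\end{cases}$$
The available saving in communication is therefore not monotone in the privacy level. It is large under weak privacy and under very strong privacy. At $s=v^{-1/3}$ we have $\tau^\star=1$, and any polynomial reduction in communication increases the regret polynomially.

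*2) Comparison under different budgets:* Let $v=1/T$. The minimax total regret is as follows.

| Privacy scale | Rounds | Periodic schedule | Best schedule |
|---|---|---|---|
| $s=1$ | $R=T$ | $T^{1/3}$ | $T^{1/3}$ |
| $s=1$ | $R=T^{1/3}$ | $T^{7/9}$ | $T^{1/3}$ |
| $s=T^{1/3}$ | $R=T$ | $T^{1/3}$ | $T^{1/3}$ |
| $s=T^{1/3}$ | $R=T^{1/3}$ | $T^{7/9}$ | $T^{11/21}$ |

With the best schedule, either budget can be tightened at no cost, but tightening both raises the exponent.

## VI. CONCLUSIONS

We have characterized the dynamic regret of private OFL for smooth, strongly convex losses, with a trusted or an untrusted server. The optimal rate contains an interaction between privacy and communication that does not appear when either constraint is studied alone. Correlated noise with one random probe per epoch attains this rate.

Our regret bounds hold in expectation for streams fixed in advance, and the tuning uses $v$. The sharp dependence on $\kappa$ and on the logarithms remains open, as does the corresponding rate for the unsquared path length.

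## REFERENCES

[1] J. Zhang, L. Zhu, and M. Johansson, "Differentially private online federated learning with correlated noise," *IEEE CDC*, 2024. arXiv:2403.16542.

[2] J. Zhang, L. Zhu, D. Fay, and M. Johansson, "Locally differentially private online federated learning with correlated noise," arXiv:2411.18752.

[3] A. Mitra, H. Hassani, and G. J. Pappas, "Online federated learning," *IEEE CDC*, 2021.

[4] P. Kairouz, B. McMahan, S. Song, O. Thakkar, A. Thakurta, and Z. Xu, "Practical and private (deep) learning without sampling or shuffling," *ICML*, 2021.

[5] S. Denisov, H. B. McMahan, J. Rush, A. Smith, and A. Thakurta, "Improved differential privacy for SGD via optimal private linear operators on adaptive streams," *NeurIPS*, 2022.

[6] P. Jain, S. Raskhodnikova, S. Sivakumar, and A. Smith, "The price of differential privacy under continual observation," *ICML*, 2023.

[7] Y. Wan, G. Wang, W.-W. Tu, and L. Zhang, "Projection-free distributed online learning with sublinear communication complexity," *JMLR*, 2022.

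[8] U. Sherman and T. Koren, "Lazy OCO: Online convex optimization on a switching budget," *COLT*, 2021. Corrected version: arXiv:2102.03803.

[9] N. Agarwal, S. Kale, K. Singh, and A. Thakurta, "Improved differentially private and lazy online convex optimization," arXiv:2312.11534.

[10] H. Asi, T. Koren, D. Liu, and K. Talwar, "Private online learning via lazy algorithms," *NeurIPS*, 2024.

[11] H. Asi, V. Raman, and A. Saha, "Tracking the best expert privately," arXiv:2503.09889.

[12] N. Mhaisen and G. Iosifidis, "Dynamic regret in online convex optimization with indicator switching costs," arXiv:2609.30556.

[13] L. Zhang, T. Yang, J. Yi, R. Jin, and Z.-H. Zhou, "Improved dynamic regret for non-degenerate functions," *NeurIPS*, 2017.

[14] A. Drucker, "High-confidence predictions under adversarial uncertainty," *ACM Trans. Computation Theory*, 2013.

[15] M. Qiao and G. Valiant, "A theory of selective prediction," *COLT*, 2019.

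[16] H. Fichtenberger, M. Henzinger, and J. Upadhyay, "Constant matters: Fine-grained error bound on differentially private continual observation," *ICML*, 2023.

[17] A. Koloskova, R. McKenna, Z. Charles, K. Rush, and H. B. McMahan, "Gradient descent with linearly correlated noise: Theory and applications to differential privacy," *NeurIPS*, 2023.

[18] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, "Robust traceability from trace amounts," *FOCS*, 2015.

[19] M. Bun, T. Steinke, and J. Ullman, "Make up your mind: The price of online queries in differential privacy," *SODA*, 2017.

[20] D. Baby and Y.-X. Wang, "Optimal dynamic regret in exp-concave online learning," *COLT*, 2021.

[21] J. Cutler, D. Drusvyatskiy, and Z. Harchaoui, "Stochastic optimization under distributional drift," *JMLR*, 2023.

[22] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," *TCC*, 2016.

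[23] S. J. Szarek, "On the best constants in the Khinchin inequality," *Studia Math.*, 1976.

## APPENDIX

### A. One probe: proof of Lemma IV.3

If $J=0$, the left side is zero and the right side is $\frac\eta2Q_0\ge0$. Let $J\ge1$.

Given $y^r$, all the vectors $\Delta(I)$ of the epoch are fixed. The probed pair and $\omega^r$ are independent of $y^r$ and of each other. If $y^r+z$ is served during an interval $I'$ of level $j$, smoothness gives
$$\sum_{t\in I'}\big(f^t(y^r+z)-f^t(y^r)\big)\le\langle\Delta(I'),z\rangle+\frac\kappa2\,2^ja\|z\|^2.$$
Substituting the probe and taking expectations bounds the left side of the lemma by
$$-\eta\sum_{j<J}w_j\sum_{(I,I')}\langle\Delta(I),\Delta(I')\rangle+\frac{\kappa\eta^2}{2}\sum_{j<J}\frac{w_j^2\,2^ja}{p_j}\sum_{(I,I')}\big(\|\Delta(I)\|^2+dV^2\big),$$
where the inner sums run over the pairs of level $j$.

The first inner sum equals $(Q_{j+1}-Q_j)/2$. We have $w_{J-1}=1$, $w_0=2-1/J$ and $w_{j-1}-w_j=1/J$. Summation by parts therefore shows that the first term equals
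$$-\frac\eta2\Big(Q_J-2Q_0+\frac1J\sum_{j<J}Q_j\Big).$$

For the second term, $w_j^2\le4$ and $2^ja/p_j=Jm/2$, and there are $2^J-1\le m/a$ pairs in total. So it is at most
$$\kappa\eta^2Jm\Big(\sum_{j<J}Q_j+\frac ma\,dV^2\Big).$$
Condition (3) gives $\kappa\eta^2Jm\le\eta/(4J)$. Adding the two terms proves the lemma. ∎

### B. Dynamic regret: proof of Lemma IV.4

Assumption IV.2 gives $\langle\nabla f^t(x),x\rangle\ge\|x\|^2-\|x\|$, so $f^t$ is nondecreasing along rays outside the unit ball. Projecting the comparator onto that ball does not increase its loss, $\|u^1\|$ or $S$. We may thus assume $\|u^t\|\le1$. The vector $g_\star^t=\nabla f^t(u^t)$ is then deterministic and has norm at most $2$.

For $t>T$, set $u^t=u^T$ and $f_i^t(x)=\frac12\|x-u^T\|^2$, and run the last epoch to its end. The added steps satisfy both assumptions, have nonnegative regret and do not affect earlier models.

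Fix epoch $r$. Sums over $t$ below run over this epoch. Let $u(I)$ be the comparator at the first step of $I$, let $\bar u^r$ be the comparator at the first step of the epoch, and put $S_r=\sum_t\|u^{t+1}-u^t\|^2$. Then $\sum_rS_r=S$.

Strong convexity and the standard lower bound for smooth convex functions give
$$\beta_t:=f^t(u^t)-f^t(y^r)-\langle g^t,u^t-y^r\rangle\ge\max\Big\{\frac{\|y^r-u^t\|^2}2,\ \frac{\|g^t-g_\star^t\|^2}{2\kappa}\Big\}. \tag{5}$$
By (1), the regret of the epoch equals $\mathrm{(I)}+\mathrm{(II)}+\mathrm{(III)}+\mathrm{(IV)}-\sum_t\beta_t$, where
$$\mathrm{(I)}=\sum_t\big(f^t(x^t)-f^t(y^r)\big),\qquad \mathrm{(II)}=\langle\Delta^r,\bar y^r-\bar u^r\rangle,$$
$$\mathrm{(III)}=-\eta\sum_t\langle g^t,N^r\rangle,\qquad \mathrm{(IV)}=\sum_t\langle g^t,\bar u^r-u^t\rangle.$$

Lemma IV.3 bounds (I). Since $\bar y^{r+1}=\bar y^r-\eta\Delta^r$,
$$\mathrm{(II)}=\frac{\|\bar y^r-\bar u^r\|^2-\|\bar y^{r+1}-\bar u^r\|^2}{2\eta}+\frac\eta2Q_J.$$

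In (III), the vectors $g^t$ and $N^r$ are dependent, but $\mathbb E\langle g_\star^t,N^r\rangle=0$. Young's inequality, (2) and (5) give
$$\mathbb E\,\mathrm{(III)}\le\sum_t\mathbb E\Big[\frac{\|g^t-g_\star^t\|^2}{8\kappa}+2\kappa\eta^2\|N^r\|^2\Big]\le\frac14\sum_t\mathbb E\beta_t+2\kappa\eta^2m\Gamma^2dV^2.$$

For (IV), let $I_t$ be the interval of level $0$ that contains $t$. Telescoping along the nested intervals that contain $t$ yields
$$\mathrm{(IV)}=\sum_{j<J}\sum_{(I,I')}\langle\Delta(I'),u(I)-u(I')\rangle+\sum_t\langle g^t,u(I_t)-u^t\rangle.$$
By the Cauchy–Schwarz inequality, the pairs of level $j$ satisfy $\sum_{(I,I')}\|u(I)-u(I')\|^2\le2^jaS_r$. Likewise, $\sum_t\|u(I_t)-u^t\|^2\le a^2S_r$. Young's inequality now gives
$$\mathrm{(IV)}\le\frac\eta{4J}\sum_{j<J}Q_j+\frac{Jm}\eta S_r+\eta a\sum_t\|g^t\|^2+\frac a{4\eta}S_r.$$

When the four bounds are added, the terms $\frac\eta2Q_J$ and $\frac{\eta}{4J}\sum_{j<J}Q_j$ cancel. We have $Q_0\le a\sum_t\|g^t\|^2$, and (5) gives $\|g^t\|^2\le8+4\kappa\beta_t$. By (3), therefore,
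$$\eta Q_0+\eta a\sum_t\|g^t\|^2\le16\eta am+\frac14\sum_t\beta_t.$$

Half of $-\sum_t\beta_t$ is still unused. Since
$$\|\bar y^r-\bar u^r\|^2\le3\big(\|y^r-u^t\|^2+\eta^2\|N^r\|^2+mS_r\big),$$
inequality (5) gives
$$-\frac12\sum_t\beta_t\le-\frac m{12}\|\bar y^r-\bar u^r\|^2+\frac{m\eta^2}4\|N^r\|^2+\frac{m^2}4S_r.$$

By (3), the coefficients of $S_r$ add up to at most $1/\eta^2$. With $\alpha=\eta m/6\in(0,1)$, the expected regret of the epoch is thus at most
$$\frac{(1-\alpha)\mathbb E\|\bar y^r-\bar u^r\|^2-\mathbb E\|\bar y^{r+1}-\bar u^r\|^2}{2\eta}+\frac{S_r}{\eta^2}+m\Big[16\eta a+\kappa\eta^2dV^2\Big(3\Gamma^2+\frac{Jm}a\Big)\Big].$$

Finally, $(1-\alpha)\|x+x'\|^2\le\|x\|^2+\|x'\|^2/\alpha$ for all $x,x'$, and $\|\bar u^{r+1}-\bar u^r\|^2\le mS_r$. Hence
$$(1-\alpha)\|\bar y^{r+1}-\bar u^{r+1}\|^2\le\|\bar y^{r+1}-\bar u^r\|^2+\frac{6S_r}\eta.$$
Summed over epochs, the first fraction therefore contributes at most $\|u^1\|^2/(2\eta)+3S/\eta^2$. The epochs contain at most $T+m$ steps, which completes the proof. ∎

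### C. Privacy: proof of Theorem IV.5

We use three facts about zero-concentrated DP (zCDP) from [22].

* Adding $\mathcal N(0,\sigma^2)^d$ to a vector of sensitivity $b$ is $b^2/(2\sigma^2)$-zCDP.
* The zCDP parameters add under adaptive composition.
* A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

Fix the adversary's coins and all probed pairs. With a trusted server, the view is a function of the releases $\Delta(I)+\omega^r$ and $H^r$. The two runs of Definition II.1 have the same law until the two candidates are supplied. Condition on that history, and let $r_0$ be the current epoch.

Given equal earlier releases, the two runs have the same anchors and the same data, apart from the one client. That client changes $\Delta^{r_0}$ by a vector $\chi$ with $\|\chi\|\le2/n$. It shifts the conditional mean of at most one probe release by $\chi$, and that of $H^r$ by $h_{r-r_0}\chi$ for each $r\ge r_0$. By (2), the total parameter is at most
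$$\frac{4/n^2}{2V^2}+\frac{(4/n^2)\Gamma}{2\Gamma V^2}=\frac4{n^2V^2}.$$

With an untrusted server, the same argument applies to the learners' messages. Only one learner's conditional means shift, the sensitivity is $2$, and the variances are $n$ times larger. The total is $4/(nV^2)$.

In both cases,
$$\rho=\frac{4}{\nu^2V^2}=\frac{\epsilon^2}{4(\ln(1/\delta)+\epsilon)}.$$
Then $\sqrt\rho\le\sqrt{\ln(1/\delta)+\epsilon}-\sqrt{\ln(1/\delta)}$, which gives $\rho+2\sqrt{\rho\ln(1/\delta)}\le\epsilon$. ∎

### D. Lower bound: proof of Lemma IV.6

**The stream.** Divide $[T]$ into blocks $\mathcal I_1,\dots,\mathcal I_K$ of length $a$, the last one possibly shorter. Since $a\le T$, we have $K\le2T/a$.

Draw $\theta_1,\dots,\theta_K$ independently and uniformly from $[-d^{-1/2},d^{-1/2}]^d$, and write $\theta$ for the whole collection. Given $\theta$, draw independent vectors $z_i^t\in\{\pm d^{-1/2}\}^d$ with independent coordinates and mean $\theta_k$ for $t\in\mathcal I_k$. Set
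$$f_i^t(x)=\tfrac12\|x\|^2-\langle z_i^t,x\rangle,\qquad z^t=\frac1n\sum_iz_i^t.$$
These losses satisfy both assumptions with $\kappa=1$. It suffices to prove (4) in expectation over the stream, with a comparator that is a function of the stream.

**Step 1: the comparator's loss.** Put $\gamma=av\le1/3$, and let $q$ be the largest even integer not exceeding $\gamma^{-2/3}$. Then $q\ge\max\{2,\gamma^{-2/3}/2\}$, and $\ell:=qa\le1/v\le T$.

Divide time into windows of length $\ell$. The complete windows cover at least $T/2$ steps. Index one such window by $t=1,\dots,\ell$, and define
$$\phi_t=\min\{t,\ell-t\},\qquad W=\sum_t\phi_tz^t,\qquad u^t=v\phi_t\frac{W}{\|W\|}.$$
Set $u^t=0$ if $W=0$, and also outside the complete windows. Every increment of $u$ has norm at most $v$, so $u\in\mathcal U(v)$. Moreover, $\sum_t\phi_t=\ell^2/4$ and $\sum_t\phi_t^2\le\ell^3/8$.

Let $F_1,\dots,F_q$ be the sums of $\phi_t$ over the blocks of the window. Let $\sigma_1,\dots,\sigma_q$ be the signs of the first coordinates of the corresponding block means. Given these signs, the first coordinate of $\sqrt d\,W$ has mean $\frac12\sum_jF_j\sigma_j$.

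Khintchine's inequality [23] states that $\mathbb E|\sum_jF_j\sigma_j|\ge(\frac12\sum_jF_j^2)^{1/2}$. Together with $\|W\|\ge\|W\|_1/\sqrt d$, the symmetry between coordinates and Jensen's inequality, it gives
$$\mathbb E\|W\|\ge\frac1{2\sqrt2}\Big(\sum_jF_j^2\Big)^{1/2}\ge\frac{\ell^2}{8\sqrt{2q}}\ge\frac{\ell^2}{12\sqrt q}.$$
The comparator's expected loss on the window is therefore at most
$$\frac{v^2\ell^3}{16}-\frac{v\ell^2}{12\sqrt q}=\ell\gamma\sqrt q\Big(\frac{\gamma q^{3/2}}{16}-\frac1{12}\Big)\le-\frac{\ell\gamma\sqrt q}{48}\le-\frac{\ell\gamma^{2/3}}{68}.$$
Summing over windows,
$$\mathbb E\sum_{t=1}^Tf^t(u^t)\le-\frac{T(av)^{2/3}}{136}. \tag{6}$$

**Step 2: the algorithm gains only near round boundaries.** We may assume $\mathbb E\sum_t\|x^t\|^2<\infty$, since otherwise the expected loss is infinite. Put $X_k=\sum_{t\in\mathcal I_k}x^t$ and $X_0=0$. Since $x^t$ depends only on earlier data,
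$$\mathbb E\sum_tf^t(x^t)=\frac12\mathbb E\sum_t\|x^t\|^2-\sum_k\mathbb E\langle\theta_k,X_k\rangle. \tag{7}$$
If the model changes only between blocks, then $X_k$ is independent of $\theta_k$ and (7) is nonnegative. With (6), this proves the last assertion of the lemma.

In general, let $E_k$ be the event that $k\in\{1,K\}$ or that a round boundary separates two steps of $\mathcal I_{k-1}\cup\mathcal I_k$. With a trusted server, count only the boundaries at which the model changes. In both threat models, $E_k$ is then determined by $\Pi$. Each boundary accounts for at most two values of $k$, and there is one boundary fewer than there are rounds. Hence
$$\sum_k\Pr[E_k]\le\min\{2R,K\}\le\frac{2T}a\min\Big\{1,\frac a\tau\Big\}. \tag{8}$$

Let $\hat\theta_k=\mathbb E[\theta_k\mid\Pi]$. The vector $X_{k-1}$ is independent of $\theta_k$, which has mean zero. The difference $X_k-X_{k-1}$ is determined by $\Pi$ and vanishes outside $E_k$. Thus
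$$\mathbb E\langle\theta_k,X_k\rangle=\mathbb E\big[\mathbf 1_{E_k}\langle\hat\theta_k,X_k-X_{k-1}\rangle\big].$$
Apply $|\langle\hat\theta_k,x^t\rangle|\le\|\hat\theta_k\|^2+\frac14\|x^t\|^2$ to each of the at most $2a$ terms of this difference. Every $x^t$ occurs for at most two values of $k$, so (7) gives
$$\mathbb E\sum_tf^t(x^t)\ge-2a\sum_k\mathbb E\big[\mathbf 1_{E_k}\|\hat\theta_k\|^2\big]. \tag{9}$$

**Step 3: what the view reveals about one client.** For $t\in\mathcal I_k$, put $\zeta_i^t=\mathbb E[z_i^t-\theta_k\mid\Pi,\theta]$. We claim that every event $E$ satisfies
$$\mathbb E\big[\mathbf 1_E\|\zeta_i^t\|^2\big]\le\frac{9\epsilon^2}d\Pr[E]+16\delta. \tag{10}$$

Write $z=z_i^t$, $\zeta=\zeta_i^t$ and $\lambda=3\epsilon/\sqrt d$. Let $\psi(\Pi,\theta)=\zeta/\|\zeta\|$ if $\|\zeta\|>\lambda$, and $\psi=0$ otherwise. Let $\Pi'$ be the view when $z$ is replaced by an independent copy drawn given $\theta$. Define
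$$Y=\langle\psi(\Pi,\theta),z-\theta_k\rangle,\qquad Y'=\langle\psi(\Pi',\theta),z-\theta_k\rangle.$$
Both lie in $[-2,2]$, and
$$\mathbb EY=\mathbb E\big[\|\zeta\|\mathbf 1_{\{\|\zeta\|>\lambda\}}\big]\ge\lambda\Pr[\|\zeta\|>\lambda].$$

Given $\theta$, the view $\Pi'$ has the law of $\Pi$ and is independent of $z$. The coordinates of $z$ are then independent with variance at most $1/d$. Hence $\mathbb EY'=0$ and $\mathbb E|Y'|\le\Pr[\|\zeta\|>\lambda]/\sqrt d$.

Condition on $\theta$ and on both streams, and apply DP to the positive and negative parts of $Y$. After averaging, this gives
$$\mathbb EY_+\le e^\epsilon\,\mathbb EY'_++2\delta,\qquad \mathbb EY_-\ge e^{-\epsilon}\,\mathbb EY'_--2\delta.$$
Since $\mathbb EY'_\pm=\frac12\mathbb E|Y'|$ and $\sinh\epsilon\le3\epsilon/2$ for $\epsilon\le1$,
$$\mathbb EY\le\sinh(\epsilon)\,\mathbb E|Y'|+4\delta\le\frac\lambda2\Pr[\|\zeta\|>\lambda]+4\delta\le\frac12\mathbb EY+4\delta.$$
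So $\mathbb EY\le8\delta$. As $\|\zeta\|\le2$, it follows that $\mathbb E[\|\zeta\|^2\mathbf 1_{\{\|\zeta\|>\lambda\}}]\le16\delta$. This proves (10).

**Step 4: what the view reveals about one block.** Let $Z$ be the whole stream, and let $\sum_{i,t}$ run over the $n|\mathcal I_k|$ clients of block $k$. Laplace's rule of succession, applied to each coordinate, gives
$$\mathbb E[\theta_k\mid Z]=\frac{\sum_{i,t}z_i^t}{n|\mathcal I_k|+2}.$$
Equivalently, $2\,\mathbb E[\theta_k\mid Z]=\mathbb E[\sum_{i,t}(z_i^t-\theta_k)\mid Z]$. Since $\Pi$ is independent of $\theta$ given $Z$, we obtain $2\hat\theta_k=\mathbb E[\sum_{i,t}\zeta_i^t\mid\Pi]$. By Jensen's inequality,
$$4\,\mathbb E\big[\mathbf 1_{E_k}\|\hat\theta_k\|^2\big]\le\mathbb E\Big[\mathbf 1_{E_k}\Big\|\sum_{i,t}\zeta_i^t\Big\|^2\Big]. \tag{11}$$

With a trusted server, the Cauchy–Schwarz inequality bounds the right side of (11) by $n^2a^2$ times the right side of (10), taken with $E=E_k$.

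With an untrusted server, the cross terms between learners vanish. Given $\theta$, the learners' streams and coins are independent across learners. Conditioning on a message preserves this independence, because the message depends only on its sender's private information and the earlier transcript. This is the usual product property of communication protocols. The streams are therefore independent given $(\Pi,\theta)$, and for $i\ne i'$,
$$\mathbb E\big[\mathbf 1_{E_k}\langle\zeta_i^t,\zeta_{i'}^{t'}\rangle\big]=\mathbb E\big[\mathbf 1_{E_k}\langle z_i^t-\theta_k,\,z_{i'}^{t'}-\theta_k\rangle\big].$$
Round lengths are announced in advance, so $E_k$ is determined before any data of block $k$ arrive. The last expectation is thus zero. Applying the Cauchy–Schwarz inequality within each learner now gives the factor $na^2$ in place of $n^2a^2$.

In both cases the factor is $\nu^2a^2$. Using $\delta\le\epsilon^2/(d\tau)$, we obtain
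$$\mathbb E\big[\mathbf 1_{E_k}\|\hat\theta_k\|^2\big]\le\frac{a^2}{4s^2}\Big(9\Pr[E_k]+\frac{16}\tau\Big). \tag{12}$$

**Step 5: conclusion.** Since $a,\tau\ge1$, we have $K/\tau\le\frac{2T}a\min\{1,a/\tau\}$. Combining (8), (9) and (12) gives
$$\mathbb E\sum_tf^t(x^t)\ge-25\,T\,\frac{a^2}{s^2}\min\Big\{1,\frac a\tau\Big\}.$$
Using $\|\hat\theta_k\|\le1$ in place of (12) gives the alternative bound $-4T\min\{1,a/\tau\}$. Taking the better of the two and subtracting (6) proves (4). ∎

### E. Proofs of Theorem IV.7 and Corollary IV.8

**Upper bound.** The constant model $x^t=0$ is admissible. Its regret per step is at most $\frac12\|\nabla f^t(0)\|^2\le\frac12$, which settles the case $\Phi\ge1$.

Let $\Phi<1$, and put $\eta_0=v/\sqrt\Phi$ and $a_0=\Phi^{3/2}/v$. Then $v^2/\eta_0^2=\eta_0a_0=\Phi$. Since $\Phi$ is at least each of its four terms, we obtain, in the same order,
$$a_0\ge1,\qquad \eta_0^2s^2\le\Phi,\qquad \eta_0\tau\le1,\qquad \frac{\eta_0^2s^2\tau}{a_0}=\frac{(vs)^2(v\tau)}{\Phi^{5/2}}\le\Phi. \tag{13}$$

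Choose $a=\lceil\min\{a_0,\tau\}\rceil$, and let $J$ be the least integer with $m=2^Ja\ge5\tau$. Since $a\le2\tau$, we have $J\ge1$ and $m<10\tau$. Consequently,
$$J+1\le\log_2(20\tau),\qquad \frac ma\le10\Big(1+\frac\tau{a_0}\Big),\qquad T+m\le5T.$$
The number of rounds is at most $3\lceil R/5\rceil\le R$. Take $V$ from Theorem IV.5 and set
$$\eta=\frac{\eta_0}{320\,\kappa(J+1)^2}.$$
Condition (3) holds because $\eta_0m\le10$.

Now apply Lemma IV.4 to $u\in\mathcal U(v)$. Since $\eta\le1$, its first two terms total at most
$$\frac{4Tv^2}{\eta^2}\le C\kappa^2(J+1)^4\,T\Phi.$$
Next, $\eta a\le2\eta_0a_0=2\Phi$. Finally, $dV^2\le16s^2(1+\ln(1/\delta))$ and $\kappa\eta^2(J+1)\le\eta_0^2$. By (13), therefore,
$$\kappa\eta^2dV^2\Big(3\Gamma^2+\frac{Jm}a\Big)\le16\big(1+\ln(1/\delta)\big)(3\Gamma^2+20)\,\Phi.$$
Together these give $\mathbb E\operatorname{Regret}(u)\le C\Lambda T\Phi$.

**Lower bound.** For $a=1$, the second term of (4) can be dropped, so $\mathcal R^\star\ge v^{2/3}/136$. Put
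$$\varphi=\min\big\{1,\ \max\{vs,\ (v\tau)^2,\ (vs)^{4/7}(v\tau)^{2/7}\}\big\}.$$
Since $\min\{1,\Phi\}\le v^{2/3}+3\varphi$, it remains to show $\mathcal R^\star\ge c\varphi$.

Fix a universal $c_0\in(0,1/3]$ with $25c_0\le(c_0/2)^{2/3}/272$. Let $a=\lfloor c_0\varphi^{3/2}/v\rfloor$. If $a=0$, then $\varphi<(v/c_0)^{2/3}$, and the bound already proved suffices.

Otherwise $1\le a\le1/(3v)$ and $(av)^{2/3}\ge(c_0/2)^{2/3}\varphi$. At least one of the following cases holds.

* If $\varphi\le vs$, then $a^2/s^2\le c_0^2\varphi^3/(vs)^2\le c_0\varphi$.
* If $\varphi\le(v\tau)^2$, then $a/\tau\le c_0\varphi^{3/2}/(v\tau)\le c_0\varphi$.
* If $\varphi^{7/2}\le(vs)^2(v\tau)$, then $a^3/(s^2\tau)\le c_0^3\varphi^{9/2}/\big((vs)^2(v\tau)\big)\le c_0\varphi$.

In each case, the product of the two minima in (4) is at most $c_0\varphi$. Hence $\mathcal R^\star\ge(c_0/2)^{2/3}\varphi/272$. This proves Theorem IV.7. ∎

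**Periodic schedules.** If $\Psi\ge1$, use the constant model. Otherwise, run Algorithm 1 with $J=0$, $a=m=\tau$ and $\eta=v/(32\kappa\sqrt\Psi)$. Its schedule is periodic. We have
$$\frac{v\tau}{\sqrt\Psi}\le(v\tau)^{2/3}\le\Psi<1,\qquad \frac{v^2s^2}\Psi\le\Psi.$$
Thus (3) holds, and Lemma IV.4 gives regret at most $C\Lambda T\Psi$.

Conversely, Theorem IV.7 gives the lower bound $c\min\{1,vs+(v\tau)^2\}$, which suffices when $v\tau>1/3$. When $v\tau\le1/3$, the last assertion of Lemma IV.6, applied with $a=\tau$, supplies the remaining term $(v\tau)^{2/3}/136$. This proves Corollary IV.8. ∎
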